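# Asymptotically optimal Hayden–Preskill decoding with faulty black-box calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Yoshida–Kitaev (YK) decoder and the Petz-like decoder of Utsumi and Nakata call the encoding unitary many times, and their behavior under circuit-level noise was left open. We determine how far they can be improved when these calls are faulty, for a Haar-random unitary encoder followed by erasure. The decoder has black-box access to the unitary and to its inverse, transpose and conjugate. Each call is erased or depolarized with probability $\eta$, and all other operations are perfect.

Let $m$ and $M$ be the smaller and the larger of the dimensions of the message and of the erased system. Suppose that $m\to\infty$ with $\eta m/2\to x\in(0,\infty)$, that the received system is much larger than the message, and that the number $q$ of calls satisfies $m\ll q\ll M$. We prove that the optimal entanglement fidelity tends to $1/(1+x^2)$ if the message is the smaller system, and to $(\sqrt{1+x^2}-x)^2$ if it is the larger one. For small $x$, the optimal error is thus quadratic in the fault rate in the first case and linear in the second. Both curves are attained by modified versions of the two decoders, which expose only a small amplitude of the data to each call.

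## 1 Introduction

Decoding a quantum code often requires running the encoder again. In the Hayden–Preskill (HP) protocol [2], a message $A$ is scrambled by a random unitary $U$, and a subsystem $E$ is erased. The YK decoder [3] recovers the message by amplitude amplification, using $U^*$ and $U^{\mathsf T}$ as subroutines. It needs no description of $U$, so it applies even when $U$ is an analog many-body evolution.

Utsumi and Nakata [1] extended this construction to arbitrary channels in two ways. For the HP protocol with a nearly flat spectrum, their generalized YK decoder makes $O(d_A)$ calls and their Petz-like decoder makes $O(d_E)$ calls, where $d$ denotes dimension. They pointed out that faults may accumulate over the iterations, and left the performance under circuit-level noise as a future direction.

Previous work has approached this issue from several sides. Yoshida and Yao [4] analyzed the YK protocol under decoherence, including depolarizing calls, and the protocol has been run experimentally [5]. These works concern fixed circuits. Query lower bounds for arbitrary decoders were obtained by Cochran and Mantri [6] and by Waddell and Xu [7], and for the Uhlmann transformation in [8], with perfect calls. Faulty calls have been studied in unstructured search, where they remove the quadratic speedup [9, 10]. Error suppression for a single black-box operation is studied in [11, 12].

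Decoding differs from search because the receiver holds one copy of the input and cannot restart after a fault. The receiver could, however, encode the data before each call, query in superposition, or spend many calls on auxiliary states. We therefore ask: *what is the best fidelity that any black-box decoder can reach with faulty calls?*

In this paper, we answer the question asymptotically for the HP protocol, when the number of calls is much larger than $\min\{d_A,d_E\}$ and much smaller than $\max\{d_A,d_E\}$. This window can be exponentially wide in the number of qubits. Throughout it, the optimal fidelity stays on a plateau, whose height we compute. The comparison of $d_A$ with $d_E$, which in [1] decides which decoder is cheaper, turns out to separate two different laws. For $d_A\ll d_E$, faults can be suppressed to second order and no further. For $d_E\ll d_A$, a first-order error is unavoidable.

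Our proofs adapt several known ideas. Differentiation with respect to the oracle was used for query lower bounds in [13]. Our derivative plays the role that deleting a record plays in path-recording arguments [6, 14]. We center the contribution of each call as one does in noisy metrology [15, 16]. The decoders recycle a catalyst, as in [17], and detect faults by interference, as in [18]. The two limiting functions also occur as optimal efficiencies of photon storage [19] and of spin transfer under relaxation [20], although we use no result from those works. The main technical step is a norm bound for the derivative whose leading constant is one, combined with a sum rule for faulty calls.

Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

Superscripts indicate systems. A hat, bar, prime or index marks a copy of a system. We write $|\Phi\rangle$ for the maximally entangled state (MES) in the computational basis, $\Phi$ for its projector, and $\pi$ for the completely mixed state. The norm of an operator is its operator norm. All constants in $O(\cdot)$ are universal.

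### 2.2 Our setting

The message $A$ is maximally entangled with a reference $R$, and the sender and the receiver share $\Phi^{BB'}$. A unitary $U:AB\to ED$ of dimension $N$ produces

$$|\omega\rangle^{REDB'}=U|\Phi\rangle^{AR}|\Phi\rangle^{BB'}.$$

The receiver holds $DB'$ and outputs $R'$. The **fidelity** is the expectation of $\Phi^{RR'}$ in the final state, averaged over faults and without post-selection. We assume $d_A,d_E\ge2$ and $d_D\ge d_A$.

Apart from its calls, a decoder may perform arbitrary operations that do not depend on $U$. A **call** applies one of $\mathbb I,U,U^\dagger,U^{\mathsf T},U^*$ to an $N$-dimensional register $Q$, selected coherently by a control register $T$. Each call is independently faulty with probability $\eta\in(0,1)$. We consider two kinds of fault.

- **Erasure:** $TQ$ is lost, and the receiver is told.
- **Depolarization:** $TQ$ is replaced by $\pi$, and the receiver is not told.

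A receiver in the first model can simulate the second. We prove the converse for erasure faults and construct decoders for depolarizing faults, so both results hold in both models.

We measure decoupling by

$$\epsilon(U)^2=d_Ad_E\operatorname{Tr}[(\omega^{RE})^2]-1 .$$

This is the sum of $|\operatorname{Tr}[UPU^\dagger P']/N|^2$ over non-identity Weyl operators $P$ on $A$ and $P'$ on $E$. For Haar-random $U$, each term has mean $1/(N^2-1)$. Hence

$$\mathbb E\,\epsilon(U)^2=\frac{(d_A^2-1)(d_E^2-1)}{N^2-1}\le\frac{d_A^2}{d_D^2}.\tag{1}$$

### 2.3 A common description of the two decoders

We treat the two constructions of [1] together by relabeling the systems.

| | $W$ | $X$ | $J$ | $L$ | $K$ | $m=d_X$ | $M=d_L$ | output $R'$ |
|---|---|---|---|---|---|---|---|---|
| YK case | $U^{\mathsf T}$ | $R$ | $B'$ | $E$ | $D$ | $d_A$ | $d_E$ | $X'$ |
| Petz case | $U$ | $E$ | $D$ | $R$ | $B'$ | $d_E$ | $d_A$ | $\hat L$ |

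In both cases, $W$ maps $LK$ to $XJ$, the receiver holds $JK$, we have $N\ge mM$, and

$$|\omega\rangle=N^{-1/2}\sum_{\mu,l,k}W_{\mu,lk}|\mu\rangle^{XJ}|l\rangle^L|k\rangle^K.\tag{2}$$

The nontrivial calls are $W,W^{-1},W^{\mathsf T},(W^{-1})^{\mathsf T}$. Throughout, we put

$$s=1/m,\qquad c=\sqrt{1-s^2},\qquad \tau=1-\eta .$$

The receiver prepares $\Phi^{\hat XX'}$ and can then apply $W^{-1}:\hat XJ\to\hat L\hat K$. The decoders of [1] alternate phase rotations about

$$\Pi_1=\Phi^{\hat XX'},\qquad \Pi_2=W\Phi^{\hat KK}W^{-1}.$$

The initial state and the perfectly decoded state are

$$|\psi_1\rangle=|\omega\rangle^{XJLK}|\Phi\rangle^{\hat XX'},\qquad |\xi\rangle=|\omega\rangle^{\hat XJLK}|\Phi\rangle^{XX'}.$$

Indeed, $W^{-1}|\xi\rangle=|\Phi\rangle^{L\hat L}|\Phi\rangle^{K\hat K}|\Phi\rangle^{XX'}$ contains $\Phi^{RR'}$ in both cases. Since $\Pi_1|\xi\rangle=s|\psi_1\rangle$, we can write

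$$|\xi\rangle=s|\psi_1\rangle+c|\psi_2\rangle,\qquad |\xi^\perp\rangle=c|\psi_1\rangle-s|\psi_2\rangle,$$

where $|\psi_2\rangle$ is a unit vector with $\Pi_1|\psi_2\rangle=0$.

## 3 Main results

The results are expressed through two decreasing functions,

$$f_{\rm YK}(x)=\frac1{1+x^2},\qquad f_{\rm P}(x)=\big(\sqrt{1+x^2}-x\big)^2 .$$

### 3.1 A limit on all black-box decoders

**Theorem 1 (Limit on the fidelity).** *Let $U$ be Haar random, and consider any decoder that makes at most $q\ge1$ calls with fault probability $\eta$. Its Haar-averaged fidelity $F$ satisfies both*

$$F\le f_{\rm YK}\!\left(\frac{\eta\sqrt{d_A^2-1}}{2(1+\eta)}\right)+O\!\left(\frac q{d_E}\Big(1+\frac1{\eta^2d_A^2}\Big)\right)\tag{3}$$

*and*

$$F\le f_{\rm P}\!\left(\frac{\eta\sqrt{d_E^2-1}}{2}\right)+O\!\left(\frac q{d_A}\Big(1+\frac1{\eta^2d_E^2}\Big)\right).\tag{4}$$

The theorem covers adaptive and parallel calls, and any error correction performed around them.

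It also holds when part or all of $B$ starts in $|0\rangle$ instead of being entangled with the receiver. A receiver in our setting can reproduce that situation by measuring the corresponding part of $B'$ and absorbing the known outcome into $U$.

### 3.2 Weakly coupled decoders

The decoders of [1] pass the whole state through every call. We instead keep almost all of the amplitude in memory and send a small packet in each round. The component along $|\psi_2\rangle$ serves as a catalyst: a successful round increases it, a fault decreases it, and the two effects cancel on average.

We aim at the fidelity

$$F_*=f_{\rm YK}\!\left(\frac{\eta\sqrt{d_A^2-1}}{2-\eta}\right)\ \text{ (YK case)},\qquad F_*=f_{\rm P}\!\left(\frac{\eta d_E}{2\sqrt{1-\eta}}\right)\ \text{ (Petz case)}.\tag{5}$$

Set $\kappa=1$ in the YK case and $\kappa=(\tau-F_*)/(1-\tau F_*)$ in the Petz case. The latter lies in $[0,1]$ because $F_*\le f_{\rm P}(\eta/(2\sqrt\tau))=\tau$. Define $\chi\in(0,\pi/2)$ and real numbers $a_i,b_i$ by

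$$\tan\chi=\frac sc\cdot\frac{1+\tau}{1-\tau\kappa},$$

$$\sum_{i=1}^2a_i|\psi_i\rangle=\sin\chi\,|\xi\rangle+\cos\chi\,|\xi^\perp\rangle,\qquad \sum_{i=1}^2b_i|\psi_i\rangle=\kappa\sin\chi\,|\xi\rangle-\cos\chi\,|\xi^\perp\rangle .$$

These numbers depend only on $m$ and $\eta$. The choice of $\chi$ is equivalent to the balance condition

$$a_2=\tau b_2.\tag{6}$$

For $\delta\in(0,1/2]$, put

$$\ell=1-\tau^2(b_1^2+b_2^2),\qquad t=\lceil\delta^{-5}/\eta\rceil,\qquad h=\frac{1-2\delta^2}{t\ell}.$$

Since $\ell\ge1-\tau^2\ge\eta$, we have $h\le\delta^5$.

The receiver prepares $\Phi^{\hat XX'}$ and keeps two classical numbers, initially $r_1=1-\delta^2$ and $r_2=\delta^2$. The following round is repeated up to $t$ times. In each rotation, $i=1$ is used on the range of $\Pi_1$ and $i=2$ on its kernel.

1. If $\min_i r_i<\delta^2/2$, give up. Otherwise, rotate a fresh qubit $H$ from $|0\rangle$ to $(\sqrt{r_i-ha_i^2}\,|0\rangle+\sqrt h\,a_i|1\rangle)/\sqrt{r_i}$. Then replace each $r_i$ by $r_i-ha_i^2$.
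2. Prepare a fresh $Q$ in $|0\rangle$, swap it with $\hat XJ$ controlled on $H=1$, and call $W^{-1}$ on $Q$. Controlled on $H=1$, perform the measurement with Kraus operators $(1+\kappa)\Phi^{\hat KK}-\mathbb I$ ("continue") and $\sqrt{1-\kappa^2}\,\Phi^{\hat KK}$ ("stop"). On $H=0$, "continue" acts as the identity. On "stop", output $\hat L$. Otherwise, call $W$ on $Q$ and undo the controlled swap.
3. Test whether $Q$ is in $|0\rangle$. If it is not, go to the next round.
4. Apply the rotation of $H$ that takes $\sqrt{r_i}|0\rangle+\sqrt h\,b_i|1\rangle$ to a positive multiple of $|0\rangle$, and measure $H$. On outcome $0$, replace each $r_i$ by $r_i+hb_i^2$. On outcome $1$, output $X'$ in the YK case and give up in the Petz case.

A receiver who gives up or runs out of rounds outputs an arbitrary state. Each round uses two uncontrolled calls and, for qubit systems, $O(\log N)$ other gates.

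**Theorem 2 (Performance of the weakly coupled decoders).** *In either case, and for every unitary $U$, the above decoder makes at most $2t$ calls. Under depolarizing faults of probability $\eta$, its fidelity is at least*

$$F_*-O\!\left(\delta+\frac{t\,\epsilon(U)}m+\frac tN\right).$$

### 3.3 Comparison of the two regimes

The two theorems match asymptotically.

**Corollary 3 (Optimal fidelity).** *Let $m=\min\{d_A,d_E\}$ and $M=\max\{d_A,d_E\}$. Consider a sequence of parameters with*

$$m\to\infty,\quad \frac{\eta m}2\to x\in(0,\infty),\quad \frac{d_D}{d_A}\to\infty,\quad \frac qm\to\infty,\quad \frac qM\to0 .$$

*In both fault models, the optimal Haar-averaged fidelity with $q$ calls converges to*

$$\frac1{1+x^2}\quad\text{if }d_A<d_E,\qquad\qquad\big(\sqrt{1+x^2}-x\big)^2\quad\text{if }d_E<d_A .$$

*Proof.* Here $\eta\to0$, so Theorem 1 gives the upper bound. For fixed $\delta$, the ratio $t/m$ stays bounded, and so $2t\le q$ eventually. By (1), the Haar averages of the last two error terms in Theorem 2 vanish. Finally, let $\delta\to0$. ∎

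| | error for small $x$ | fidelity for large $x$ |
|---|---|---|
| $d_A\ll d_E$ | $\sim x^2$ | $\sim1/x^2$ |
| $d_E\ll d_A$ | $\sim2x$ | $\sim1/(4x^2)$ |

The constructions suggest why the two laws differ. In the YK case, the output $X'$ never enters a call, so a fault does no harm to amplitude that is already decoded. In the Petz case, the output $\hat L$ must pass through the call. Theorem 1 shows that no decoder in the stated window avoids this difference.

The theorems are also informative for a fixed message size. Fix $d_A$ and $\eta$, let $d_D,d_E\to\infty$, and then let $q\to\infty$. Every limit point $F$ of the optimal fidelity satisfies

$$\frac{\eta^2(d_A^2-1)}{(2+2\eta)^2}\le\frac{1-F}F\le\frac{\eta^2(d_A^2-1)}{(2-\eta)^2}.$$

In contrast, the unmodified generalized YK decoder loses $B'$ whenever its first call is faulty. Exchanging $D$ and $E$ in (1) shows that $\omega^{RD}$ approaches $\pi$ in this limit. That decoder therefore has error at least $\eta(1-d_A^{-2})$. For one qubit and $\eta=0.01$, this is $7.5\times10^{-3}$, whereas the optimum lies between $7.3\times10^{-5}$ and $7.6\times10^{-5}$. The improvement costs additional calls, whose number we have not optimized.

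Some upper limit on $q$ is necessary. By [8, Theorem 2], $O(r^2/\delta^2)$ copies of two purifications with marginals of rank at most $r$ suffice to attain their Uhlmann fidelity within $\delta$. One successful call prepares a copy of $|\omega\rangle$. For erasure faults with $\eta\le1/2$, the fidelity between $\omega^{RE}$ and $\pi$ can thus be reached within $\delta$ using $O(m^2M^2/\delta^2)$ calls.

## 4 Proofs

### 4.1 Proofs: the limit on all decoders

#### 4.1.1 A derivative with norm close to one

**Lemma 4.** *Let $P_1,\dots,P_n$ be projectors with $\|P_iP_j\|\le1/d$ for $i\ne j$. For vectors $v_i$ in the range of $P_i$, and for any vector $v$,*

$$\Big\|\sum_iv_i\Big\|^2\le\Big(1+\frac nd\Big)\sum_i\|v_i\|^2,\qquad\sum_i\|P_iv\|^2\le\Big(1+\frac nd\Big)\|v\|^2 .$$

*Proof.* Expand the first square and use $|\langle v_i|v_j\rangle|\le(\|v_i\|^2+\|v_j\|^2)/(2d)$. The second inequality is the same norm bound for the adjoint of the map $(v_i)\mapsto\sum_i v_i$. ∎

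The lemma applies to MES projectors that share one $d$-dimensional system.

Let $\varphi(W)$ be a vector whose components are polynomials in the entries of $W$ and $W^{-1}$, and write $\|\varphi\|^2=\mathbb E_W\|\varphi(W)\|^2$ for the Haar average. Such a function on $U(N)$ has a unique holomorphic extension to $GL(N,\mathbb C)$, so $\partial/\partial W_{\mu\nu}$ is well defined. If $\varphi$ has $L$ as a tensor factor, we set

$$\mathsf G\varphi=\frac1{\sqrt{NM}}\sum_{\mu,l,k}|\mu\rangle^{\bar Q}|k\rangle^{\bar K}\langle l|^L\,\frac{\partial\varphi}{\partial W_{\mu,lk}},\qquad\bar Q=\bar X\bar J .$$

This map commutes with every $W$-independent operator that does not act on $L$. From (2),

$$\mathsf G|\omega\rangle=|\Phi\rangle^{X\bar X}|\Phi\rangle^{J\bar J}|\Phi\rangle^{K\bar K}.\tag{7}$$

For an $N$-dimensional register $Q_j=L_jK_j$, define

$$\mathsf T_j=\frac1{\sqrt{NM}}\sum_{\mu,l,k}|\mu\rangle^{\bar Q}|k\rangle^{\bar K}\langle l|^L\otimes|\mu\rangle\langle lk|^{Q_j}.$$

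Let $\mathsf T'_j$ be the same expression with $|lk\rangle\langle\mu|$ in the last factor. Direct calculation gives

$$\mathsf T_j^\dagger\mathsf T_j=\Phi^{LL_j},\qquad\mathsf T_j\mathsf T_j^\dagger=\Phi^{\bar QQ_j},\qquad\|\mathsf T'_j\|=1/M.\tag{8}$$

**Lemma 5 (Norm of the derivative).** *Suppose that $\varphi$ has degree at most $n$ and has distinct $M$-dimensional tensor factors $L,L_1,\dots,L_p$. Then*

$$\|\mathsf G\varphi\|^2+\sum_{j=1}^p\|\Phi^{LL_j}\varphi\|^2\le\Big(1+\frac{2(n+p)}M\Big)^2\|\varphi\|^2 .$$

*Proof.* The scalar polynomials of degree at most $n$ carry the unitary representation $(\varrho(V)f)(W)=f(WV)$. It is a quotient of a direct sum of representations $V^{\otimes a}\otimes(V^*)^{\otimes b}$ with $a+b\le n$. By complete reducibility, it embeds isometrically and equivariantly in such a sum.

The complexified differential of $\varrho$ is

$$d\varrho(|\nu'\rangle\langle\nu|)=\sum_\mu W_{\mu\nu'}\frac{\partial}{\partial W_{\mu\nu}}.$$

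Applying $W^{\mathsf T}$ to $\bar Q$ preserves norms and turns $\mathsf G$ into

$$\frac1{\sqrt{NM}}\sum_{\nu',l,k}|\nu'\rangle^{\bar Q}|k\rangle^{\bar K}\langle l|^L\otimes d\varrho(|\nu'\rangle\langle lk|).$$

It therefore suffices to prove the bound on each tensor summand. There, this operator is a sum of one $\mathsf T$ for each factor $V$ and one $-\mathsf T'$ for each factor $V^*$.

Let $v$ be a vector in that summand, tensored with the space in which $\varphi$ takes values. Apply Lemma 4 first with the shared system $\bar Q$ and then with the shared system $L$. By (8),

$$\Big\|\sum\mathsf Tv\Big\|^2+\sum_{j=1}^p\|\Phi^{LL_j}v\|^2\le\Big(1+\frac nN\Big)\Big(1+\frac{n+p}M\Big)\|v\|^2 .$$

The terms $\mathsf T'$ add at most $n\|v\|/M$ to the square root of the left side. Since $N\ge M$, the claim follows. ∎

#### 4.1.2 A sum rule for faulty calls

We work in either case of Section 2.3, with erasure faults, and put

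$$\varepsilon=\frac qM\Big(1+\frac{s^2}{\eta^2}\Big).$$

We may assume $\varepsilon\le1$, since Theorem 1 is otherwise trivial.

Purify the decoder and pad it to exactly $q$ calls. Give call $j$ its own registers $T_jQ_j$, distinct from $R'$, and let $O_j$ be its unitary. Let $e_j\in\{0,1\}$ indicate a fault. Applying $O_j$ to a lost register has no effect on the output, so we may take the final state to be

$$\Psi=V_qO_q\cdots V_1O_1V_0|\omega\rangle|0\rangle .$$

Here $V_j$ is a unitary that depends on $e_1,\dots,e_j$ but not on $W$. It acts neither on $XL$ nor on any register already lost. From now on, norms and inner products are also averaged over the faults.

**Expanding the derivative.** Let $\mathsf P_j^{\pm}$ be the projectors on $T_j$ that select $W^{\pm1}$, and let $W_j$ denote $W$ acting on $Q_j$. Set

$$\mathsf H_j^+=\mathsf P_j^+\mathsf T_jW_j^{-1},\qquad\mathsf H_j^-=-\mathsf P_j^-W_j^{-1}\mathsf T_j,\qquad\mathsf H_j=\mathsf H_j^++\mathsf H_j^- .$$

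The product rule and $\partial W^{-1}=-W^{-1}(\partial W)W^{-1}$ give

$$\mathsf GO_j\varphi=O_j\mathsf G\varphi+\mathsf H_jO_j\varphi+\rho_j .$$

The remainder $\rho_j$ comes from the two transposed calls. These contribute $\mathsf T'_j$, up to unitaries, in orthogonal sectors of $T_j$. Hence $\|\rho_j\|\le\|\varphi\|/M$.

Let $\Psi_j$ be the state just after $O_j$, and put $\mathcal A_j=V_qO_q\cdots O_{j+1}V_j$. Iterating the product rule, we get

$$\mathsf G\Psi=\sum_{j=0}^qy_j+\rho,\qquad y_0=\mathcal A_0\mathsf G|\omega\rangle|0\rangle,\qquad y_j=\mathcal A_j\mathsf H_j\Psi_j,\qquad\|\rho\|\le\frac qM.\tag{9}$$

If $e_j=1$, then $\mathcal A_j$ does not touch $T_jQ_j$, and so

$$e_jy_j=e_j\mathsf H_j\Psi.\tag{10}$$

**Norm constraints.** For a vector $\varphi$ on the final registers, define

$$u(\varphi)=\mathsf G\varphi-\sum_je_j\mathsf H_j^+\varphi,\qquad w_j(\varphi)=e_j(\tau\mathsf H_j^++\mathsf H_j^-)\varphi,$$

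$$w(\varphi)=\sum_jw_j(\varphi),\qquad Z(\varphi)=\sum_j\|w_j(\varphi)\|^2 .$$

We omit the argument when $\varphi=\Psi$.

Let $\mathcal O$ be the unitary that applies $W_j$, controlled on $\mathsf P_j^+$, to every lost register. The product rule gives $u(\varphi)=\mathcal O\mathsf G\mathcal O^{-1}\varphi$, and (8) gives $\|w_j(\varphi)\|\le\|\Phi^{LL_j}\mathcal O^{-1}\varphi\|$.

If $\varphi$ has degree at most $q+1$, then $\mathcal O^{-1}\varphi$ has degree at most $2q+1$. Applying Lemma 5 to it for each fault pattern yields

$$\|u(\varphi)\|^2+Z(\varphi)\le(1+O(q/M))\|\varphi\|^2.\tag{11}$$

In the Petz case $L=R$, so we may include $R'$ as one more factor in Lemma 5. This gives

$$\|u\|^2+Z+F\le1+O(q/M)\qquad\text{(Petz case)}.\tag{12}$$

**The conserved quantity.** Consider $\Theta=\Phi^{X\bar X}-s^2\mathbb I$. It satisfies

$$\operatorname{Tr}_X\Theta=0,\quad\operatorname{Tr}_{\bar X}\Theta=0,\quad\Theta\le c^2\mathbb I,\quad\Theta^2=(c^2-s^2)\Theta+s^2c^2\mathbb I.\tag{13}$$

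The range of $\mathsf H_j$ lies in that of a projector $P_j$, obtained by conjugating $\Phi^{\bar QQ_j}$ with a unitary on $T_jQ_j$. Since $\operatorname{Tr}_{\bar X}\Theta=0$,

$$P_j\Theta P_j=0.\tag{14}$$

For $i\ne j$, contracting the two MESs produces a partial transpose:

$$\|P_i\Theta P_j\|=\frac{\|\Theta^{\mathsf T_{\bar X}}\|}N=\frac{\|s\,\mathrm{SWAP}-s^2\mathbb I\|}N\le\frac{2s^2}M .$$

Here we used $N\ge mM$. It follows that

$$|\langle w(\varphi)|\Theta|w(\varphi)\rangle|\le\frac{2qs^2}MZ(\varphi),\qquad\|\Theta w(\varphi)\|^2\le(1+O(q/M))\,s^2c^2Z(\varphi).\tag{15}$$

The second bound uses the first, together with (13), Lemma 4 and $c^2\ge3/4$.

**Proposition 6 (Sum rule).**

$$c^2=\langle u|\Theta|u\rangle-\frac2\eta\operatorname{Re}\langle w|\Theta|u\rangle+O(\varepsilon).$$

*Proof.* Consider

$$\tilde u=y_0+\sum_{j=1}^q\Big(1-\frac{e_j}\eta\Big)y_j .$$

The operator $\Theta$ commutes with every $O_j$ and $V_j$. For $0\le i<j$, the unitary $\mathcal A_j$ therefore cancels in the unaveraged product $\langle y_i|\Theta|y_j\rangle$, which then depends only on $W$ and $e_1,\dots,e_{j-1}$. The coefficient $1-e_j/\eta$ is independent of these and has mean zero. Thus all cross terms in $\langle\tilde u|\Theta|\tilde u\rangle$ vanish.

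The diagonal terms with $j\ge1$ vanish by (14). By (7), what remains is

$$\langle\tilde u|\Theta|\tilde u\rangle=\langle y_0|\Theta|y_0\rangle=c^2 .$$

On the other hand, (9) and (10) give $\tilde u=u-w/\eta-\rho$. By (11) and (15), the term $\eta^{-2}\langle w|\Theta|w\rangle$ is $O(\varepsilon)$. The terms containing $\rho$ are $O\big(\frac qM(1+s/\eta)\big)=O(\varepsilon)$. ∎

#### 4.1.3 Proof of Theorem 1

**Petz case.** Put $x=\eta c/(2s)=\eta\sqrt{d_E^2-1}/2$. Dividing the sum rule by $c^2$ and using (13) and (15), we obtain

$$1\le\|u\|^2+\frac1x\|u\|\sqrt Z+O(\varepsilon)\le\Lambda\,(\|u\|^2+Z)+O(\varepsilon).$$

Here $\Lambda=\frac12(1+\sqrt{1+x^{-2}})\ge1$ is the largest eigenvalue of the quadratic form in $(\|u\|,\sqrt Z)$. By (12),

$$F\le1-1/\Lambda+O(\varepsilon)=f_{\rm P}(x)+O(\varepsilon),$$

which is (4).

**YK case.** Now $X=R$. The success projector $\Pi=\Phi^{XR'}$ commutes with the maps $u(\cdot)$ and $w(\cdot)$. By (13), $\Pi\Theta\Pi=0$ and $\|\Theta\Pi\|=sc$. Write $\Pi^\perp=\mathbb I-\Pi$ and

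$$a=\|\Pi^\perp u\|,\quad b=\|\Pi u\|,\quad Z_0=Z(\Pi^\perp\Psi),\quad\alpha=\sqrt{a^2+Z_0},\quad\beta=\sqrt{b^2+Z}.$$

Applying (11) to $\Pi^\perp\Psi$ and to $\Psi$ gives

$$\alpha^2\le1-F+O(q/M),\qquad\beta^2\le1-a^2+O(q/M).\tag{16}$$

Because $\Pi\Theta\Pi=0$, we have

$$\langle u|\Theta|u\rangle\le c^2a^2+2sc\,ab,\qquad\langle w|\Theta|u\rangle=\langle w|\Theta|\Pi^\perp u\rangle+\langle\Pi^\perp w|\Theta|\Pi u\rangle .$$

Insert these in the sum rule. Using (15) and then the Cauchy–Schwarz inequality,

$$\begin{aligned}c^2(1-a^2)&\le2sc\Big[ab+\frac{a\sqrt Z+b\sqrt{Z_0}}\eta\Big]+O(\varepsilon)\\&\le2sc\,(1+\eta^{-1})\,\alpha\beta+O(\varepsilon)\\&\le\tfrac12c^2\beta^2+2s^2(1+\eta^{-1})^2\alpha^2+O(\varepsilon).\end{aligned}$$

Put $x=\eta c/(2s(1+\eta))$. With (16), the last inequality becomes

$$1-a^2\le x^{-2}(1-F)+O(\varepsilon).$$

The first bound in (16) also gives $F\le1-a^2+O(q/M)$. Hence $F\le1/(1+x^2)+O(\varepsilon)$, which is (3). ∎

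### 4.2 Proofs: the weakly coupled decoders

#### 4.2.1 Reduction to a plane

We have $\Pi_2=M\omega^{\hat XJK}$, and the marginal of $|\psi_1\rangle$ on $\hat XJK$ is $\pi^{\hat X}\otimes\omega^{JK}$. Therefore

$$\langle\psi_1|\Pi_2|\psi_1\rangle=\frac Mm\operatorname{Tr}[(\omega^{RE})^2]=s^2\big(1+\epsilon(U)^2\big).$$

The projector $\Pi_2-|\xi\rangle\langle\xi|$ annihilates $|\xi\rangle$ and maps $|\psi_1\rangle$ to a vector of norm $s\epsilon(U)$. Its norm on the plane spanned by $|\psi_1\rangle$ and $|\psi_2\rangle$ is thus $s\epsilon(U)/c$.

Call a round *regular* in either of two situations:

- It has no fault, and the outcomes are "continue", $Q=0$ and $H=0$.
- It has a fault, and step 3 finds $Q\ne0$.

We compare the decoder with an ideal process that differs in two respects. First, it starts in $\sqrt{1-\delta^2}|\psi_1\rangle+\delta|\psi_2\rangle$. Second, it uses $|\xi\rangle\langle\xi|$ in place of $\Pi_2$ whenever all previous rounds were regular and the first call of the current round has no fault.

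Fix the fault pattern. We claim that, after a sequence of regular rounds of which $f$ were faulty, the unnormalized state of the ideal process is

$$(1-1/N)^{f/2}\big(\sqrt{r_1}|\psi_1\rangle+\sqrt{r_2}|\psi_2\rangle\big).\tag{17}$$

This follows by induction. In a round without faults, step 2 changes the packet amplitudes from $a_i$ to $b_i$ and returns $Q$ to $|0\rangle$ in both branches of $H$. Step 4 then merges the two branches exactly. In a faulty round, $Q\ne0$ can occur only in the branch $H=0$. There the data are untouched and $Q$ is completely mixed, which gives the factor $\sqrt{1-1/N}$.

Every replacement of $\Pi_2$ thus acts on a state in the plane. With measurement outcomes stored coherently, each replacement changes the state by at most $2s\epsilon(U)/c$. By a telescoping sum, the fidelities of the real and ideal processes differ by

$$O(\delta+t\,\epsilon(U)/m).\tag{18}$$

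#### 4.2.2 Proof of Theorem 2

We may assume $N\ge2t$, since the claim is otherwise trivial. This implies $1/N\le h$. We bound the fidelity of the ideal process by counting only outputs that follow a sequence of regular rounds.

**The receiver rarely gives up in step 1.** Along regular rounds, $r_i$ changes by $h(\sigma b_i^2-a_i^2)$. Here $\sigma$ indicates a round without faults and has mean $\tau^2$. Consider this random walk for all $t$ steps.

By (6), the mean increment of $r_2$ is zero, and so that of $r_1$ is $-h\ell$. Both means stay at least $\delta^2$. Each walk has total variance at most $th^2(1-\tau^2)\le h$. By Kolmogorov's maximal inequality, both $r_i$ stay at least $\delta^2/2$ throughout, except with probability at most $8h/\delta^4\le8\delta$.

We next show that each executed round contributes at least $h\ell(F_*-O(\delta))$ to the fidelity, apart from the squared prefactor in (17).

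**YK case.** Here $\kappa=1$, and $\ell=1-\tau^2$ is the probability of a faulty round. In such a round, the branch $H=1$ has amplitude $\sqrt h\sin\chi$ along $|\xi\rangle$ until the fault occurs. The rest of steps 2 and 3 does not act on $RR'$, and this branch passes the test $Q=0$.

Before step 4, a purification of the state with outcome $Q=0$ therefore has norm at most $\sqrt{h+1/N}\le\sqrt{2h}$. Its component in the range of $|1\rangle\langle1|^H\otimes\Phi^{RR'}$ has norm at least $\sqrt h\sin\chi$.

At this point $r_i\ge\delta^2/2-h\ge\delta^2/4$. The rotation in step 4 is hence within $2\sqrt h/\delta\le2\delta$ of the identity. The round contributes at least $h\ell(\sin^2\chi-O(\delta))$. Finally,

$$\cot\chi=\frac{\eta\sqrt{m^2-1}}{2-\eta},$$

so $\sin^2\chi=F_*$.

**Petz case.** The first call has no fault with probability $\tau$. The outcome "stop" then has weight $h(1-\kappa^2)\sin^2\chi$ and gives $\Phi^{RR'}$ exactly. The contribution divided by $h\ell$ is

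$$\frac{\tau(1-\kappa^2)}{1-\tau^2\kappa^2+(1-\tau^2)\cot^2\chi}.\tag{19}$$

Write $\Delta=1-\tau F_*$. The definitions of $\kappa$ and $\chi$ give

$$1-\kappa^2=\frac{(1-\tau^2)(1-F_*^2)}{\Delta^2},\qquad\cot^2\chi=\frac{(m^2-1)\eta^2}{\Delta^2},$$

$$1-\tau^2\kappa^2=\frac{(1-\tau^2)\big(\eta^2+2\tau(1-F_*)\big)}{\Delta^2}.$$

Moreover, $(1-f_{\rm P}(x))^2=4x^2f_{\rm P}(x)$, so (5) implies $m^2\eta^2=\tau(1-F_*)^2/F_*$. Thus (19) equals

$$\frac{\tau(1-F_*^2)}{2\tau(1-F_*)+m^2\eta^2}=F_* .$$

**Summing over the rounds.** Whether a round is executed depends only on earlier faults. In both cases, the ideal fidelity is therefore at least

$$(1-8\delta)(1-1/N)^t\,th\ell\,F_*-O(\delta)\ge F_*-O(\delta+t/N).$$

Combining this with (18) proves the theorem. ∎

## 5 Summary and outlooks

We have found the asymptotically optimal fidelity of black-box HP decoding with erased or depolarized calls, under the assumptions of Corollary 3. The two decoders of [1] reach this optimum once they are coupled weakly to the data. Within the window $m\ll q\ll M$, the fault rate must be $O(1/m)$ for the fidelity to stay bounded away from zero as $m$ grows.

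These limits concern black-box calls. If a gate decomposition of $U$ is available, each call can be compiled fault-tolerantly. Theorem 1 then says how small the logical erasure or depolarization rate per call must be for a decoder that uses $U$ only as a subroutine.

Several questions remain. At finite $m$ and $\eta$, the bounds (3) and (4) do not coincide with (5), and we do not know the exact optimum. The crossover $d_A\approx d_E$ is not covered. For erasure faults, the end of the plateau is located only between order $M$ and order $m^2M^2$ calls. Finally, our decoders require $\omega^{RE}$ to be nearly maximally mixed. It would be interesting to know whether second-order suppression extends to all the channels treated in [1].
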